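# SUPERMODULAR ORDERING OF MULTIVARIATE ARCHIMEDEAN COPULAS, RADIAL COPULAS AND THE LEAST DEPENDENT ARCHIMEDEAN MODEL

Claude

*Autonomous unpublished manuscript*

A bivariate *radial copula* is attached to each $d$-dimensional Archimedean copula, and pointwise ordering of radial copulas is shown to imply supermodular ordering of the Archimedean copulas. The generators need only be $d$-monotone. The condition is necessary up to an additive error $1/(4\sqrt d)$. For completely monotone generators it is necessary and sufficient when both orderings are required in every dimension. As a consequence, the Clayton copula with parameter $-1/(d-1)$ is the supermodular least element of the $d$-dimensional Archimedean class, so it minimizes the expected shortfall of a sum over that class for all integrable margins. The bound extends to Archimax copulas with $d$-monotone generators. The star order of radial parts is shown to order Archimedean and Liouville copulas. The main tool is a characterization of the monotone factor models whose dependence increases with their linking copulas.

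**1. Introduction.** A $d$-dimensional Archimedean copula is specified by a single function $\psi$, its generator, through

$$C(\mathbf u)=\psi(\psi^{-1}(u_1)+\cdots+\psi^{-1}(u_d)),\qquad \mathbf u\in[0,1]^d. \tag{1.1}$$

McNeil and Nešlehová [13] proved that the admissible generators are the $d$-monotone ones, and identified the resulting copulas with the survival copulas of $\ell_1$-norm symmetric distributions without an atom at the origin. They also found that the class has a smallest member in the pointwise sense. This is the copula $C_d^{\mathbf L}$ generated by $(1-x)_+^{d-1}$, the Clayton copula with parameter $-1/(d-1)$.

In two dimensions, a pointwise inequality between copulas orders the expectations of all supermodular functions. In higher dimensions it does not [16]. Yet stop-loss premiums of sums, joint survival probabilities and convex functions of default counts all involve such expectations. To conclude that one Archimedean model is riskier than another for all margins, one therefore wants the supermodular order.

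The available criteria rest on conditional independence. Wei and Hu [21] compare two completely monotone generators $\psi$ and $\tilde\psi$ for which $\psi^{-1}\circ\tilde\psi$ has a completely monotone derivative. Cousin and Laurent [7] compare exchangeable default indicators through their mixing distributions. Ansari and Rüschendorf [3] order conditionally independent factor models through stochastically increasing linking copulas, and Ansari and Ritter [1] extend this to Markov trees. For factor models with a componentwise convex conditional copula, [2] gives lower orthant comparisons. When the generator is not completely monotone, however, there is no frailty that makes the coordinates conditionally independent. Apart from comparisons with independence and comonotonicity, we know of no supermodular ordering results for such generators in dimension $d\ge3$.

This paper treats all $d$-monotone generators. If $\mathbf U$ has distribution function (1.1), the relevant object turns out to be a copula $D$ of the pair $(U_1,C(\mathbf U))$, which we call the radial copula. We prove that

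$$D\le\tilde D\quad\Longrightarrow\quad C\prec_{\rm sm}\tilde C\quad\Longrightarrow\quad D\le \tilde D+\frac1{4\sqrt d}. \tag{1.2}$$

The first implication shows that $C_d^{\mathbf L}\prec_{\rm sm}C$ for every $d$-dimensional Archimedean copula $C$. Two completely monotone generators give supermodularly ordered copulas in every dimension if and only if their radial copulas are ordered in every dimension, and ordering in one dimension does not imply ordering in the next. We do not obtain an exact criterion for $C\prec_{\rm sm}\tilde C$ in a single fixed dimension $d\ge 3$.

The idea is that every Archimedean copula is a one-factor model whose residuals have copula $C_d^{\mathbf L}$. These residuals are negatively dependent, and this is exactly what a comparison of factor models requires.

Section 2 gives the necessary and sufficient condition for factor models. Section 3 introduces radial copulas and proves (1.2). Section 4 derives the lower bound, explicit ordering criteria and the results for completely monotone generators. Section 5 describes consequences for applications. Longer proofs are collected in two appendices.

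**2. Supermodular comparison of factor models.** Throughout, $d\ge2$. The vector $\mathbf x_{-i}$ is $\mathbf x$ without its $i$th coordinate, and monotonicity in several variables is meant coordinatewise. When two models are compared, a tilde marks the objects that belong to the second.

A function $f$ on $[0,1]^d$ is *supermodular* if $f(\mathbf x\vee\mathbf y)+f(\mathbf x\wedge\mathbf y)\ge f(\mathbf x)+f(\mathbf y)$. For smooth $f$ this means $\partial_i\partial_jf\ge0$ for $i\ne j$. If $\mathbf U\sim C$ and $\tilde{\mathbf U}\sim\tilde C$, we write $C\prec_{\rm sm}\tilde C$, or $\mathbf U\prec_{\rm sm}\tilde{\mathbf U}$, when $Ef(\mathbf U)\le Ef(\tilde{\mathbf U})$ for all bounded measurable supermodular $f$. It suffices to check continuous $f$ [16]. It then suffices to check polynomials, because Bernstein approximation preserves supermodularity. The supermodular order implies the ordering of both lower and upper orthant probabilities.

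For integrable random variables, the convex order $X\prec_{\rm cx}\tilde X$ means that $EX=E\tilde X$ and $E(X-c)_+\le E(\tilde X-c)_+$ for all $c$. We refer to [20] for standard facts on stochastic orders.

DEFINITION 2.1. A *link* is a function $h:[0,1]\times(0,1)\to[0,1]$ such that

(i) $h(\cdot,t)$ is the distribution function of a law on $[0,1]$ for each $t$;

(ii) $h(u,\cdot)$ is nonincreasing and $\int_0^1h(u,t)\,dt=u$ for each $u$.

Its *linking copula* is $D(u,t)=\int_0^th(u,s)\,ds$.

The link $h(u,t)=u$ gives the independence copula, and $h(u,t)=\mathbf 1\{t\le u\}$ gives the comonotone copula. Since $D(u,\cdot)$ is concave, every linking copula satisfies

$$ut\le D(u,t)\le\min(u,t). \tag{2.1}$$

DEFINITION 2.2. Let $A$ and $B$ be $d$-dimensional copulas, and let $\mathbf T\sim A$ and $\mathbf V\sim B$ be independent. Given links $\mathbf h=(h_1,\dots,h_d)$, put

$$U_i=\inf\{u:h_i(u,T_i)\ge V_i\},\qquad i=1,\dots,d. \tag{2.2}$$

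The distribution function $C_{\mathbf h}$ of $\mathbf U$ is the *composite copula* with factor copula $A$ and residual copula $B$.

Here $U_i\le u$ if and only if $V_i\le h_i(u,T_i)$. Thus $U_i$ is standard uniform and is a nondecreasing function of $(T_i,V_i)$. Constructions of this kind are studied in [2, 9, 22]. A one-factor model arises when $T_1=\cdots=T_d$.

The next notions go back to [4].

DEFINITION 2.3. A copula, or a vector $\mathbf Z$ distributed according to it, is *positively dependent through stochastic ordering* (PDS) if

$$z\mapsto E(g(\mathbf Z_{-i})\mid Z_i=z)$$

has a nondecreasing version for every $i$ and every bounded measurable nondecreasing $g$. It is *negatively dependent through stochastic ordering* (NDS) if there is always a nonincreasing version.

The comonotone copula is PDS, and the independence copula is both PDS and NDS.

THEOREM 2.1. *For $d$-dimensional copulas $A$ and $B$, the following are equivalent:*

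(i) *$A$ is PDS and $B$ is NDS.*

(ii) *$C_{\mathbf h}\prec_{\rm sm}C_{\tilde{\mathbf h}}$ for all links $\mathbf h$ and $\tilde{\mathbf h}$ whose linking copulas satisfy $D_i\le\tilde D_i$, $i=1,\dots,d$.*

PROOF. See Appendix A. □

REMARK 2.1. For one factor and independent residuals, statement (ii) is due to Ansari and Rüschendorf [3], Corollary 4. Our proof changes one coordinate at a time, a device used in [19], and then runs the majorization argument behind the Fan–Lorentz inequality [8]. Related arguments for vectors with a common positively dependent copula appear in [5, 17].

**3. Archimedean copulas and their radial copulas.** We first state what is needed from [13], Theorem 2.2, Proposition 3.1 and Theorem 3.1.

A continuous function $f$ on $[0,\infty)$ is *$d$-monotone* if, on $(0,\infty)$, it has derivatives with $(-1)^kf^{(k)}\ge0$ for $0\le k\le d-2$, and $(-1)^{d-2}f^{(d-2)}$ is nonincreasing and convex. Let $\Psi_d$ be the class of $d$-monotone $\psi$ with $\psi(0)=1$ and $\psi(\infty)=0$, and set $\psi^{-1}(0)=\inf\{x:\psi(x)=0\}$. The members of $\Psi_d$ are exactly the generators for which (1.1) is a copula. They are also exactly the Williamson transforms

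$$\psi(x)=E\Bigl(1-\frac xR\Bigr)_+^{d-1} \tag{3.1}$$

of positive random variables $R$. The distribution function of the *radial part* $R$ is recovered as

$$F_R(r)=1-\sum_{k=0}^{d-1}\frac{(-r)^k\psi^{(k)}(r)}{k!}, \tag{3.2}$$

where the last derivative is taken from the right. Finally, if $\mathbf S$ is uniform on the unit simplex and independent of $R$, then

$$\mathbf U=(\psi(RS_1),\dots,\psi(RS_d))\sim C. \tag{3.3}$$

We realize the radial part as $R=\rho(T)$, where $\rho(t)=F_R^{-1}(1-t)$ and $T$ is standard uniform and independent of $\mathbf S$. By (3.1),

$$h(u,t)=\Bigl(1-\frac{\psi^{-1}(u)}{\rho(t)}\Bigr)_+^{d-1} \tag{3.4}$$

is a link.

DEFINITION 3.1. The linking copula $D$ of (3.4) is the *radial copula* of $\psi$ in dimension $d$.

Rescaling $R$ does not change (3.4), so $D$ depends only on $C$.

PROPOSITION 3.1. *The copula $C_d^{\mathbf L}$ is NDS. Every $d$-dimensional Archimedean copula is the one-factor composite copula with residual copula $C_d^{\mathbf L}$ and all links equal to* (3.4).

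PROOF. Put $V_i=(1-S_i)^{d-1}$. Then $\mathbf V\sim C_d^{\mathbf L}$, by (3.3) with $R=1$. Given $S_i=s$, the vector $\mathbf S_{-i}$ is distributed as $(1-s)\mathbf S'$, where the law of $\mathbf S'$ does not depend on $s$. Hence, given $V_i=v$, the other coordinates of $\mathbf V$ are jointly distributed as

$$(1-v^{1/(d-1)}S_j')^{d-1},\qquad j\ne i.$$

These decrease in $v$, which proves NDS.

Almost surely $0<S_i<1$ and $R\le\psi^{-1}(0)$. Therefore $V_i\le h(u,T)$ is equivalent to $\psi^{-1}(u)\le RS_i$, that is, to $\psi(RS_i)\le u$. So (2.2) coincides with (3.3). □

REMARK 3.1. The radial copula is the distribution function of $(U_1,T)$. As $C(\mathbf U)=\psi(R)$ is a nondecreasing function of $T$, it is a copula of $(U_1,C(\mathbf U))$, and the only one if $R$ has no atoms.

For $u\in(0,1)$, write

$$H_u=h(u,T)=\Bigl(1-\frac{\psi^{-1}(u)}R\Bigr)_+^{d-1},\qquad N_u=\sum_{i=1}^d\mathbf 1\{U_i\le u\}.$$

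In the language of credit risk, $H_u$ is a conditional default probability and $N_u$ is a default count. We can now state the main comparison theorem.

THEOREM 3.1. *Let $\psi,\tilde\psi\in\Psi_d$ generate the $d$-dimensional copulas $C,\tilde C$, with radial copulas $D,\tilde D$. The following are equivalent:*

(i) *$D\le\tilde D$ on $[0,1]^2$.*

(ii) *$H_u\prec_{\rm cx}\tilde H_u$ for every $u\in(0,1)$.*

(iii) *$(\mathbf U,T)\prec_{\rm sm}(\tilde{\mathbf U},T)$.*

*Each of them implies $C\prec_{\rm sm}\tilde C$. Conversely, $C\prec_{\rm sm}\tilde C$ implies $D\le\tilde D+1/(4\sqrt d)$.*

PROOF. Because $h(u,\cdot)$ is nonincreasing,

$$E(H_u-c)_+=\max_{t\in[0,1]}\{D(u,t)-ct\},\qquad D(u,t)=\min_{c\in[0,1]}\{ct+E(H_u-c)_+\}. \tag{3.5}$$

Since $EH_u=E\tilde H_u=u$, statements (i) and (ii) are equivalent.

Assume (i). To the representation in Proposition 3.1, add a coordinate with factor $T$, link $\mathbf 1\{t\le u\}$ and an independent uniform residual. This coordinate equals $T$. The enlarged factor vector is comonotone and the enlarged residual vector is NDS, so Theorem 2.1 gives (iii). In turn, (iii) gives both (i) and $C\prec_{\rm sm}\tilde C$ on taking margins.

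For the converse, condition on $T$. Each indicator in $N_u$ then has mean $H_u$, and each pair of indicators has product moment

$$(2H_u^{1/(d-1)}-1)_+^{d-1}\le H_u^2 .$$

Hence $\operatorname{var}(N_u/d\mid T)\le1/(4d)$, and

$$E(N_u/d-H_u)_+=\tfrac12E|N_u/d-H_u|\le\frac1{4\sqrt d}.$$

The same holds in the second model. Now $(N_u/d-c)_+$ is a supermodular function of $\mathbf U$. If $C\prec_{\rm sm}\tilde C$, Jensen's inequality therefore yields

$$E(H_u-c)_+\le E(N_u/d-c)_+\le E(\tilde N_u/d-c)_+\le E(\tilde H_u-c)_++\frac1{4\sqrt d}.$$

The second identity in (3.5) completes the proof. □

**4. The order structure of the Archimedean class.** Theorem 3.1 reduces a comparison in dimension $d$ to comparisons of real random variables. This section draws the consequences.

4.1. *Archimedean copulas have a least element in the supermodular order.* The radial part of $C_d^{\mathbf L}$ is constant, so its link is $h(u,t)=u$ and its radial copula is $ut$. Combining (2.1) with Theorem 3.1 gives the following result.

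THEOREM 4.1. *Every $d$-dimensional Archimedean copula $C$ satisfies $C_d^{\mathbf L}\prec_{\rm sm}C$.*

Proposition 4.6 of [13] is the special case in which the test function is the indicator of a lower orthant. Its proof uses the concavity of a composition of generators. Proposition 4.3 below shows that such concavity does not in general give the supermodular order. Theorem 4.1 also differs from minimality results for countermonotonic copulas [11], which assert that nothing lies strictly below a given copula.

The bound extends to a larger class. A copula $G$ is *max-infinitely divisible* if $G^s$ is a distribution function for every $s>0$. For such $G$, define

$$C_{\psi,G}(\mathbf u)=\psi\bigl(-\log G(e^{-\psi^{-1}(u_1)},\dots,e^{-\psi^{-1}(u_d)})\bigr),\qquad\mathbf u\in(0,1]^d,$$

and set $C_{\psi,G}(\mathbf u)=0$ if some $u_i=0$. Independence of $G$ gives (1.1), and extreme-value copulas $G$ give the Archimax copulas of [6].

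Two-level nested Archimedean copulas are also included if the outer generator $\psi\in\Psi_d$ is positive and the inner generators $\psi_j$ satisfy the condition of [12] that $g_j=\psi^{-1}\circ\psi_j$ has a completely monotone derivative. In that case $G$ is the product of the Archimedean copulas generated by the functions $e^{-g_j}$. It is max-infinitely divisible because each $e^{-sg_j}$ is completely monotone.

THEOREM 4.2. *Let $\psi\in\Psi_d$ generate $C$, and let $G$ be a $d$-dimensional max-infinitely divisible copula. Then $C_{\psi,G}$ is a copula and*

$$C_d^{\mathbf L}\prec_{\rm sm}C\prec_{\rm sm}C_{\psi,G}.$$

PROOF. See Appendix B. □

4.2. *Criteria in terms of radial parts and generators.* Positive random variables are in *star order*, written $R\prec_*\tilde R$, if $F_{\tilde R}^{-1}/F_R^{-1}$ is nondecreasing on $(0,1)$. Equivalently, for no $c>0$ does $F_R(r)-F_{\tilde R}(cr)$ take a positive value and later a negative one.

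PROPOSITION 4.1. *Let $\psi,\tilde\psi\in\Psi_d$ have radial parts $R\prec_*\tilde R$. Then $D\le\tilde D$, and hence $C\prec_{\rm sm}\tilde C$.*

PROOF. Fix $u\in(0,1)$. The ratio $\tilde\rho/\rho$ is nonincreasing. By (3.4), the difference $\tilde h(u,t)-h(u,t)$ is thus nonnegative on an initial interval of values of $t$ and nonpositive afterward. Its integral over $(0,1)$ is zero, so its integral over each $(0,t)$ is nonnegative. □

EXAMPLE 4.1. The Clayton family $\psi_\theta(x)=(1+\theta x)_+^{-1/\theta}$ increases in the supermodular order over its entire range $\theta\ge-1/(d-1)$. For positive parameters this follows from [21], and the left endpoint is covered by Theorem 4.1.

Let $-1/(d-1)<\theta<\tilde\theta$ and $c>0$. By (3.2), $R$ has a density $f(r)$ proportional to $r^{d-1}(1+\theta r)^{-1/\theta-d}$ on $\{r>0:1+\theta r>0\}$, with the usual limit at $\theta=0$. Let $f_c$ be the density of $\tilde R/c$. Where both densities are positive,

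$$\frac{d}{dr}\log\frac{f(r)}{f_c(r)}=\frac{c(1+d\tilde\theta)-(1+d\theta)-c(\tilde\theta-\theta)r}{(1+\theta r)(1+c\tilde\theta r)},$$

so their ratio is unimodal.

If the support of $f$ lies in that of $f_c$, then $\{f>f_c\}$ is an interval. The difference of the distribution functions can then change sign only from negative to positive. Otherwise $\theta<\tilde\theta<0$ and $c|\tilde\theta|>|\theta|$. Here $|\theta|R$ has a beta distribution with parameters $d$ and $1/|\theta|-d+1$, while $|\tilde\theta|\tilde R$ has a larger second parameter. So $\tilde R/c$ is stochastically smaller than $R$, and there is no sign change. Hence $R\prec_*\tilde R$.

The star order becomes necessary when the distribution on the simplex is allowed to vary. Let $C_{R,\boldsymbol\alpha}$ be the survival copula of $R\mathbf S$, where $R>0$ and $\mathbf S$ is an independent Dirichlet vector with parameter $\boldsymbol\alpha\in(0,\infty)^d$. These are the Liouville copulas [14].

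THEOREM 4.3. *Fix $d\ge2$.*

(i) *If $R\prec_*\tilde R$, then $C_{R,\boldsymbol\alpha}\prec_{\rm sm}C_{\tilde R,\boldsymbol\alpha}$ for every $\boldsymbol\alpha$. In particular, a constant radial part gives the least Liouville copula with parameter $\boldsymbol\alpha$.*

(ii) *Suppose that each of $R$ and $\tilde R$ has a density that is continuous and positive on an open interval of full probability. If $C_{R,\boldsymbol\alpha}\le C_{\tilde R,\boldsymbol\alpha}$ pointwise for all $\boldsymbol\alpha=(m,\dots,m)$, $m\in\mathbb N$, then $R\prec_*\tilde R$.*

PROOF. See Appendix B. □

A bivariate precedent for deriving dependence orderings from the dispersion of a common component is [10]. Our second criterion is stated in terms of generators. It contains the Archimedean criterion of [21], but involves only $d$ derivatives and no complete monotonicity.

PROPOSITION 4.2. *Let $\psi,\tilde\psi\in\Psi_d$ with $\tilde\psi=\psi\circ g$. Assume that $g:[0,\infty)\to[0,\infty)$ is continuous, that it is $d$ times continuously differentiable on $(0,\infty)$, and that $(-1)^{k-1}g^{(k)}\ge0$ for $k=1,\dots,d$. Then $D\le\tilde D$, and hence $C\prec_{\rm sm}\tilde C$.*

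PROOF. See Appendix B. □

4.3. *Ordering in every dimension.* The generators admissible in all dimensions are the Laplace transforms $\psi(x)=Ee^{-xW}$ of positive frailty variables $W$. Given $W$, the coordinates of $\mathbf U$ can be taken independent with distribution function $e^{-W\psi^{-1}(u)}$. The radial part in dimension $d$ is distributed as $\Gamma_d/W$, where $\Gamma_d$ is an independent gamma variable with shape $d$ and unit scale; see [13], Section 3. For these generators the error term in (1.2) disappears once all dimensions are considered.

THEOREM 4.4. *Let $\psi$ and $\tilde\psi$ be the Laplace transforms of positive random variables $W$ and $\tilde W$. The following are equivalent:*

(i) *$C\prec_{\rm sm}\tilde C$ in every dimension.*

(ii) *$N_u\prec_{\rm cx}\tilde N_u$ in every dimension and for every $u\in(0,1)$.*

(iii) *$e^{-W\psi^{-1}(u)}\prec_{\rm cx}e^{-\tilde W\tilde\psi^{-1}(u)}$ for every $u\in(0,1)$.*

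(iv) *$D\le\tilde D$ in every dimension.*

PROOF. Theorem 3.1 shows that (iv) implies (i). Convex functions of $N_u$ are supermodular, so (i) implies (ii). By the conditional law of large numbers, $N_u/d\to e^{-W\psi^{-1}(u)}$ as $d\to\infty$, so (ii) implies (iii).

Assume (iii), and fix $d$ and $c\in(0,1)$. Define $s>1$ by $(1-1/s)^{d-1}=c$. For $w>0$, let

$$\Lambda(w)=E\bigl((1-w/\Gamma_d)_+^{d-1}-c\bigr)_+=\int_{ws}^\infty\{(y-w)^{d-1}-cy^{d-1}\}\frac{e^{-y}}{(d-1)!}\,dy .$$

The integrand vanishes at the lower limit, so

$$\Lambda'(w)=-e^{-w}P(\Gamma_{d-1}>(s-1)w).$$

The bounded function $k(p)=\Lambda(-\log p)$ therefore has derivative $P(\Gamma_{d-1}>(s-1)\log(1/p))$, and is convex on $(0,1)$. It does not depend on the generator, and

$$E(H_u-c)_+=Ek\bigl(e^{-W\psi^{-1}(u)}\bigr).$$

Thus (iii) gives $H_u\prec_{\rm cx}\tilde H_u$ for every $u$, which is (iv) by Theorem 3.1. □

The implication from (iii) to (i) can also be read off from [3], and the relation between (ii) and (iii) is in the spirit of [7]. The equivalence with (iv) shows that the radial criterion detects every pair that is ordered in all dimensions. The next result shows that no finite set of dimensions is enough in (i).

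PROPOSITION 4.3. *Let $d\ge2$, and let $\psi$ be the Laplace transform of a variable $W\ge1$ with $EW^d<\infty=EW^{d+1}$. Put $\tilde\psi(x)=(1+x)^{-a}$. For all sufficiently small $a>0$:*

(i) *$\psi^{-1}\circ\tilde\psi$ is concave, and $C\le\tilde C$ pointwise in every dimension;*

(ii) *$C\prec_{\rm sm}\tilde C$ in dimension $d$, but not in dimension $d+1$.*

PROOF. See Appendix B. □

**5. Practical implications.** We indicate three uses of the results.

5.1. *Risk aggregation.* Let $F_1,\dots,F_d$ have finite means, and let $Y_C=\sum_iF_i^{-1}(U_i)$ with $\mathbf U\sim C$. For $p\in(0,1)$, the expected shortfall is

$$\operatorname{ES}_p(Y)=\min_c\Bigl\{c+\frac{E(Y-c)_+}{1-p}\Bigr\}.$$

COROLLARY 5.1. *Every $d$-dimensional Archimedean copula $C$ satisfies $Y_{C_d^{\mathbf L}}\prec_{\rm cx}Y_C$. In particular,*

$$\min_{C\ \text{Archimedean}}\operatorname{ES}_p(Y_C)=\operatorname{ES}_p\Biggl(\sum_{i=1}^dF_i^{-1}\bigl((1-S_i)^{d-1}\bigr)\Biggr),$$

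*where $\mathbf S$ is uniform on the unit simplex.*

PROOF. If $q_1,\dots,q_d$ are bounded and nondecreasing, then $(\sum_iq_i(u_i)-c)_+$ is supermodular. Apply Theorem 4.1 to truncations of the $F_i^{-1}$ and pass to the limit in $L^1$. □

The best case is thus attained by one copula for all margins and all levels $p$. By Theorem 4.2, admitting the copulas $C_{\psi,G}$ with $\psi\in\Psi_d$ does not lower it. The same argument applies when $C$ is used as a survival copula, since the $q_i$ may also all be nonincreasing.

5.2. *Joint survival and default counts.* Put $x_i=1-u_i^{1/(d-1)}$. For every Archimedean $\mathbf U$, Theorem 4.1 gives the attained bound

$$P(U_1>u_1,\dots,U_d>u_d)\ge\sum_{J\subseteq\{1,\dots,d\}}(-1)^{|J|}\Bigl(1-\sum_{i\in J}x_i\Bigr)_+^{d-1}.$$

Likewise, with $x=1-u^{1/(d-1)}$, the least Archimedean default count in the convex order has distribution

$$P(N_u=k)=\binom dk\sum_{j=0}^{d-k}(-1)^j\binom{d-k}j\bigl(1-(k+j)x\bigr)_+^{d-1}.$$

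5.3. *Construction of ordered families.* For any positive $R$, the powers $R^\theta$ increase in the star order with $\theta\ge0$. Their Williamson transforms therefore give a supermodularly increasing family that starts at $C_d^{\mathbf L}$. Pareto, Weibull and lognormal radial parts are of this type, up to scale.

In Example 5.1 of [13], $1/R$ is uniform on $[1/b,1/a]$, so $\rho(t)=b/\{1+t(b/a-1)\}$. By Proposition 4.1, that family increases with $b/a$ in every dimension.

## APPENDIX A: PROOFS FROM SECTION 2

LEMMA A.1. *Let $\mathbf T$ be PDS, let $\mathbf V$ be NDS, and let them be independent. If $g$ is bounded, measurable and nondecreasing, then*

$$m(t,v)=E\bigl(g(\mathbf T_{-1},\mathbf V_{-1})\mid T_1=t,V_1=v\bigr)$$

*has a bounded version on $(0,1)\times[0,1]$ that is nondecreasing in $t$ and nonincreasing in $v$.*

PROOF. For intervals $I,J\subset(0,1)$ of positive length, let $m(I,J)$ be the conditional expectation of $g(\mathbf T_{-1},\mathbf V_{-1})$ given $T_1\in I$ and $V_1\in J$. By independence,

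$$m(I,J)=E(g_J(\mathbf T_{-1})\mid T_1\in I),\qquad g_J(\mathbf t)=E(g(\mathbf t,\mathbf V_{-1})\mid V_1\in J).$$

The function $g_J$ is bounded, measurable and nondecreasing. By PDS, $m(I,J)$ is the average over $I$ of a nondecreasing function, so it does not decrease when $I$ is translated to the right. In the same way, NDS shows that it does not increase when $J$ is translated to the right.

For $(t,v)\in(0,1)^2$, define $m(t,v)$ as the upper limit of $m(I,J)$ over intervals of length $1/n$ centered at $t$ and $v$. This function has the required monotonicity. Since $(T_1,V_1)$ is uniform on the square, Lebesgue's differentiation theorem shows that it is a version of the conditional expectation. Extend it to $v\in\{0,1\}$ by monotone limits. □

PROOF OF THEOREM 2.1.

*Proof of* (i) ⇒ (ii). The links can be replaced one at a time, so we may assume that $h_j=\tilde h_j$ for $j\ne1$. Construct both vectors from the same $(\mathbf T,\mathbf V)$, and write $\mathbf Y=\mathbf U_{-1}=\tilde{\mathbf U}_{-1}$. For smooth supermodular $f$,

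$$f(U_1,\mathbf Y)-f(\tilde U_1,\mathbf Y)=\int_0^1\bigl(\mathbf 1\{\tilde U_1\le u\}-\mathbf 1\{U_1\le u\}\bigr)\,\partial_1f(u,\mathbf Y)\,du. \tag{A.1}$$

It is enough to show that the integrand has nonpositive expectation for each $u$.

By supermodularity and (2.2), $\partial_1f(u,\mathbf Y)$ is a bounded nondecreasing function of $(\mathbf T_{-1},\mathbf V_{-1})$. Let $m$ be its conditional expectation as in Lemma A.1. Put $p(t)=h_1(u,t)$ and $\tilde p(t)=\tilde h_1(u,t)$. The expectation of the integrand is

$$\int_0^1\int_{p(t)}^{\tilde p(t)}m(t,v)\,dv\,dt\le\int_0^1m(t,p(t))\{\tilde p(t)-p(t)\}\,dt. \tag{A.2}$$

The inner integral is oriented. The inequality holds for either sign of $\tilde p(t)-p(t)$, because $m$ is nonincreasing in $v$.

As $p$ is nonincreasing, the bounded function $w(t)=m(t,p(t))$ is nondecreasing. The primitive of $\tilde p-p$ is $\tilde D_1(u,\cdot)-D_1(u,\cdot)$, which is nonnegative and vanishes at $0$ and $1$. Integration by parts turns the right-hand side of (A.2) into

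$$-\int_{(0,1)}\{\tilde D_1(u,t)-D_1(u,t)\}\,dw(t)\le0 .$$

*Proof of* (ii) ⇒ (i). We verify Definition 2.3 for the first coordinate; the others are treated alike. Consider links that differ only in that coordinate, with $D_1\le\tilde D_1$, and let $v\in(0,1)$. If $g$ is smooth and nondecreasing, then

$$f(\mathbf u)=\mathbf 1\{u_1>v\}\,g(\mathbf u_{-1})+K\sum_{2\le j<k\le d}u_ju_k$$

is supermodular for large $K$. The last term has the same expectation in both models, so (ii) gives

$$E\bigl(g(\mathbf Y)\mathbf 1\{U_1\le v\}\bigr)\ge E\bigl(g(\mathbf Y)\mathbf 1\{\tilde U_1\le v\}\bigr). \tag{A.3}$$

Both events have probability $v$, and smooth nondecreasing functions generate the usual stochastic order. Hence (A.3) holds for all bounded measurable nondecreasing $g$. Fix such a $g$, and let $0<\varepsilon<\min(v,1-v)$.

First take $h_j(u,t)=u$ for all $j$, and

$$\tilde h_1(u,t)=u\pm(\varepsilon-|u-v|)_+,$$

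with the plus sign for $t\le1/2$ and the minus sign otherwise. This is a link, and $D_1\le\tilde D_1$ by (2.1). With $\Lambda(v)=E(g(\mathbf V_{-1})\mathbf 1\{V_1\le v\})$, inequality (A.3) reads

$$\Lambda(v)\ge\tfrac12\{\Lambda(v-\varepsilon)+\Lambda(v+\varepsilon)\}.$$

So the Lipschitz function $\Lambda$ is concave. Its right derivative is a nonincreasing version of $E(g(\mathbf V_{-1})\mid V_1=v)$, as NDS requires.

Next take $\tilde h_j(u,t)=\mathbf 1\{t\le u\}$ for all $j$. Let $I=(v-\varepsilon,v+\varepsilon)$. For $t\in I$, let $h_1(\cdot,t)$ be the uniform distribution function on $I$, and let $h_1=\tilde h_1$ for other $t$. Again $h_1$ is a link, and $D_1\le\tilde D_1$ by (2.1). With $\Lambda(v)=E(g(\mathbf T_{-1})\mathbf 1\{T_1\le v\})$, inequality (A.3) now reads

$$\tfrac12\{\Lambda(v-\varepsilon)+\Lambda(v+\varepsilon)\}\ge\Lambda(v).$$

This $\Lambda$ is convex, as PDS requires. □

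## APPENDIX B: PROOFS FROM SECTION 4

Theorem 4.2 is proved on finite grids. Every real function $F$ on $\{0,\dots,m\}^n$ is the distribution function of a unique signed measure $\nu_F$ on that grid. The following lemma is a form of the distortion theorem of Morillas [15].

LEMMA B.1. *Let $\chi\ge0$ be continuous on $[0,\infty)$, and suppose that its forward differences of order $j$ have the weak sign of $(-1)^j$ for $1\le j\le n$. Let $c\ge0$, let $\mu$ be a finite measure on $\{0,\dots,m\}^n$, and put $L(\mathbf k)=c+\mu\{\mathbf z:\mathbf z\not\le\mathbf k\}$. Then $\nu_{\chi\circ L}\ge0$.*

PROOF. Averaging $\chi(\cdot+s)$ over small $s>0$ against a smooth density, we may assume that $\chi$ is smooth and $(-1)^j\chi^{(j)}\ge0$ for $j\le n$.

The mass at $\mathbf k$ is the mixed backward difference of $\chi\circ L$ in the coordinates $J=\{l:k_l>0\}$. If $J$ is empty, it equals $\chi(L(\mathbf 0))\ge0$. Otherwise interpolate $L$ multilinearly on the corresponding cell. Up to an additive constant, $-L$ is then a sum of products of nonnegative nondecreasing affine functions of single coordinates. So $\partial_I(-L)\ge0$ for every nonempty $I\subseteq J$. By Faà di Bruno's formula,

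$$\partial_J(\chi\circ L)=\sum_\pi(-1)^{|\pi|}\chi^{(|\pi|)}(L)\prod_{I\in\pi}\partial_I(-L)\ge0,$$

where $\pi$ runs over the partitions of $J$. Integrating over the cell proves the claim. □

PROOF OF THEOREM 4.2. A max-infinitely divisible copula has an exponent measure $\mu_0$ on $[0,1]^d\setminus\{\mathbf 0\}$ such that $-\log G(\mathbf w)=\mu_0\{\mathbf z:\mathbf z\not\le\mathbf w\}<\infty$ for $\mathbf w\in(0,1]^d$; see [18], Proposition 5.8.

Choose $0<a_0<\cdots<a_m=1$, and put $w_k=e^{-\psi^{-1}(a_k)}$. Map each coordinate $z_i$ to $\min\{k:z_i\le w_k\}$ and discard the mass sent to the origin. This gives a finite measure $\mu$ on $\{0,\dots,m\}^d$ with

$$C_{\psi,G}(a_{k_1},\dots,a_{k_d})=\psi(L(\mathbf k)),\qquad L(\mathbf k)=\mu\{\mathbf z:\mathbf z\not\le\mathbf k\}.$$

By Proposition A.1 of [13], the differences of $\psi$ up to order $d$, with arbitrary positive steps, alternate in sign. Lemma B.1 thus shows that $C_{\psi,G}$ gives nonnegative mass to all boxes in $(0,1]^d$. It has uniform margins and is bounded by $\min_iu_i$, so it is a copula.

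Write $\mu$ as a finite sum of weighted point masses. Suppose that one of them, $\varepsilon\delta_{\mathbf z}$, has $z_i>0$ and at least one other nonzero coordinate. Replace it by $\varepsilon\delta_{\mathbf z'}+\varepsilon\delta_{\mathbf z''}$, where $\mathbf z'=z_i\mathbf e_i$ and $\mathbf z''=\mathbf z-\mathbf z'$. This changes $L$ into

$$L^*(\mathbf k)=L(\mathbf k)+\varepsilon\,\mathbf 1\{k_i<z_i\}\,\mathbf 1\{\mathbf z''\not\le\mathbf k\}.$$

Put $\chi(y)=\psi(y)-\psi(y+\varepsilon)$. Distinguishing the first index $j\ne i$ with $k_j<z_j$, we obtain

$$\psi(L(\mathbf k))-\psi(L^*(\mathbf k))=\sum_{j\ne i}\ \sum_{a<z_i}\ \sum_{b<z_j}\mathbf 1\{k_i=a,k_j=b\}\,F_{jab}(\mathbf k_{-ij}), \tag{B.1}$$

where $\mathbf k_{-ij}$ omits coordinates $i$ and $j$, and

$$F_{jab}(\mathbf k_{-ij})=\chi\bigl(L(\mathbf k)|_{k_i=a,\,k_j=b}\bigr)\prod_{l<j,\ l\ne i}\mathbf 1\{z_l\le k_l\}.$$

With $k_i$ and $k_j$ fixed, $L$ has the form required by Lemma B.1 in the remaining $d-2$ coordinates. The function $\chi$ is nonnegative and its differences alternate up to order $d-1$. Hence the first factor of $F_{jab}$ is the distribution function of a nonnegative measure. Multiplication by the indicators replaces that measure by its image under the coordinatewise maximum with a fixed point. So $\nu_{F_{jab}}\ge0$. For $d=2$, $F_{jab}$ is simply a nonnegative constant.

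The term of (B.1) indexed by $(j,a,b)$ is the distribution function of

$$(\delta_a-\delta_{a+1})\otimes(\delta_b-\delta_{b+1})\otimes\nu_{F_{jab}},$$

and every supermodular function has a nonnegative integral against this signed measure. The replacement therefore does not increase the expectation of any supermodular function.

After finitely many replacements, all the mass lies on the coordinate axes. The quantities $\mu\{z_i>k_i\}=\psi^{-1}(a_{k_i})$ have not changed, so the final distribution function is $C(a_{k_1},\dots,a_{k_d})$. We have proved the supermodular order between $C$ and $C_{\psi,G}$ after rounding all coordinates up to the grid. Letting $a_0$ and the mesh tend to zero proves it for continuous test functions. Thus $C\prec_{\rm sm}C_{\psi,G}$, and Theorem 4.1 supplies the other inequality. □

PROOF OF THEOREM 4.3.

*Proof of* (i). Let $\beta_i$ be the survival function of $S_i$, and put $V_i=\beta_i(S_i)$. Given $S_i=s$, the vector $\mathbf S_{-i}$ is again $1-s$ times a vector whose law does not depend on $s$. So $\mathbf V$ is NDS.

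The survival function $\psi_i(x)=E\beta_i(x/R)$ of $RS_i$ is continuous, and strictly decreasing where positive on $[0,\infty)$. Conditioning on $R=\rho(T)$ shows that $C_{R,\boldsymbol\alpha}$ is the one-factor composite copula with residuals $\mathbf V$ and links

$$h_i(u,t)=\beta_i\bigl(\psi_i^{-1}(u)/\rho(t)\bigr).$$

The crossing argument of Proposition 4.1 gives $D_i\le\tilde D_i$ for each $i$, and Theorem 2.1 applies.

*Proof of* (ii). Let $f$ and $Q$ be the density and quantile function of $Z=\log R$. For $\boldsymbol\alpha=(m,\dots,m)$, put $\varepsilon_i=\log(dS_i)$. Fix $u\in(0,1)$, and let $q_m$ be the $u$-quantile of $Z+\varepsilon_1$. Since $E(dS_i)=1$ and $\operatorname{var}(dS_i)\le1/m$, we have $q_m\to Q(u)$. Define

$$p_m=P(Z+\varepsilon_1\le q_m<Z+\varepsilon_2)=1-u-C_{R,\boldsymbol\alpha}(1-u,1-u,1,\dots,1).$$

The hypothesis gives $p_m\ge\tilde p_m$.

For small $\delta>0$, let

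$$\Omega_m=\{|\varepsilon_1|\le\delta,\ |\varepsilon_2|\le\delta\},\qquad b_m=E\bigl((\varepsilon_2-\varepsilon_1)_+\mathbf 1_{\Omega_m}\bigr).$$

Chebyshev's inequality gives $P(\Omega_m^c)=O(1/m)$. The difference $\varepsilon_2-\varepsilon_1$ is the logarithm of a ratio of two independent gamma variables with shape $m$. Hence $\sqrt m(\varepsilon_2-\varepsilon_1)$ converges in law to $N(0,2)$, and $\liminf\sqrt m\,b_m>0$.

Conditioning on $(\varepsilon_1,\varepsilon_2)$, we find for large $m$ that

$$b_m\inf_{|z-\tilde Q(u)|\le2\delta}\tilde f(z)\le\tilde p_m\le p_m\le b_m\sup_{|z-Q(u)|\le2\delta}f(z)+O(1/m).$$

Divide by $b_m$, let $m\to\infty$, and then let $\delta\to0$. This gives $\tilde f(\tilde Q(u))\le f(Q(u))$, that is, $Q'(u)\le\tilde Q'(u)$. So $\tilde Q-Q$ is nondecreasing, which means $R\prec_*\tilde R$. □

PROOF OF PROPOSITION 4.2. Since $\tilde\psi(0)=1$, we have $g(0)=0$. For $r>0$, let

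$$f_r(x)=(1-g(x)/r)_+^{d-1}.$$

On the interval where $g<r$, Faà di Bruno's formula gives $(-1)^kf_r^{(k)}\ge0$ for $k\le d$. If this interval has a finite right endpoint, the derivatives of order at most $d-2$ tend to zero there, and $f_r$ vanishes beyond it. A nonincreasing convex function that reaches zero remains convex when continued by zero. Hence $f_r$ is $d$-monotone, with $f_r(0)=1$.

Moreover, $Ef_R(x)=\tilde\psi(x)\to0$ as $x\to\infty$. So $f_r\in\Psi_d$ for $F_R$-almost every $r$. For these $r$, let $\kappa_r$ be the radial distribution of $f_r$. It depends measurably on $r$ by (3.2).

Let $R^*$ have conditional law $\kappa_r$ given $R=r$. Then

$$E\bigl((1-x/R^*)_+^{d-1}\mid R\bigr)=(1-g(x)/R)_+^{d-1}. \tag{B.2}$$

Taking expectations shows that $R^*$ has Williamson transform $\tilde\psi$, and so has the law of $\tilde R$. For $u\in(0,1)$ and $x=\tilde\psi^{-1}(u)$, we have $g(x)=\psi^{-1}(u)$. Equation (B.2) thus exhibits $H_u$ as a conditional expectation of a copy of $\tilde H_u$. Jensen's inequality gives $H_u\prec_{\rm cx}\tilde H_u$, and Theorem 3.1 applies. □

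PROOF OF PROPOSITION 4.3. For $k\le d$, let $m_k(x)=E(W^ke^{-xW})/\psi(x)$. Since $W\ge1$, and since $W^k$ and $e^{-xW}$ have nonpositive covariance,

$$1\le m_k(x)\le EW^k.$$

The function $\kappa=-\log\psi$ has derivative $m_1$, and $\kappa^{(k)}$ is a polynomial in $m_1,\dots,m_k$. Its inverse $\eta$ therefore has bounded derivatives of orders $1,\dots,d$ on $(0,\infty)$, and $\eta'\ge1/EW$.

We have $\tilde\psi=\psi\circ g$ with $g(x)=\eta(a\log(1+x))$. For $1\le k\le d$, Faà di Bruno's formula gives

$$(-1)^{k-1}(1+x)^kg^{(k)}(x)=a\,(k-1)!\,\eta'(a\log(1+x))+O(a^2)$$

as $a\to0$, uniformly in $x>0$. For small $a$, all these expressions are positive. Proposition 4.2 then gives $C\prec_{\rm sm}\tilde C$ in dimension $d$.

In particular, $g$ is concave with $g(0)=0$, and hence subadditive. In any dimension, with $x_i=\tilde\psi^{-1}(u_i)$,

$$\tilde C(\mathbf u)=\psi\Bigl(g\Bigl(\sum_ix_i\Bigr)\Bigr)\ge\psi\Bigl(\sum_ig(x_i)\Bigr)=C(\mathbf u).$$

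Finally, in dimension $d+1$,

$$P(U_1>1-\varepsilon,\dots,U_{d+1}>1-\varepsilon)=E\bigl(1-e^{-W\psi^{-1}(1-\varepsilon)}\bigr)^{d+1}.$$

As $\varepsilon\to0$, we have $\psi^{-1}(1-\varepsilon)\sim\varepsilon/EW$. By Fatou's lemma, this probability divided by $\varepsilon^{d+1}$ tends to infinity. The frailty of $\tilde\psi$ is gamma distributed and has moments of all orders, so the corresponding probability under $\tilde C$ is $O(\varepsilon^{d+1})$. Indicators of upper orthants are supermodular, and hence $C\prec_{\rm sm}\tilde C$ fails in dimension $d+1$. □
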